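# Generic and exceptional rates of convergence for the Longstaff–Schwartz algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed regression basis, the Longstaff–Schwartz price is known to obey a law of large numbers and a central limit theorem, under hypotheses on the unknown limit of the regression coefficients. We ask what remains true without these hypotheses. For any Markov chain, assuming only fourth moments and invertible Gram matrices, we prove the central limit theorem for almost every choice of constants added to the payoffs. It nevertheless fails for some Black–Scholes puts with the basis $1,x,x^2$. With a small volatility, a suitable positive interest rate curve and $L$ suitably placed exercise dates, the Monte Carlo error with $N$ paths has exact order $N^{-1/2^L}$. For bases of degree $k$ and piecewise polynomial payoffs of at most that degree, under a density bound and in the absence of ties, the worst order is $N^{-1/(2k^{L-1})}$. Finally, for every one-asset Black–Scholes put with in-the-money polynomial regression, the computed price converges in law, possibly to a random limit. Without ties, its error has a nondegenerate limit law after scaling by a rational power of $N$.

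**Key words:** American options, optimal stopping, least squares regression, nonregular asymptotics, o-minimal structures

**JEL Classification:** C15, G13

**Mathematics Subject Classification (2020):** 91G60, 60G40, 60F05, 62E20

## 1 Introduction

The algorithm of Longstaff and Schwartz [12] estimates an exercise rule by regressing simulated cash flows on $m$ basis functions, one date after another. Its behaviour for fixed $m$ and a large number $N$ of paths was analyzed by Clément, Lamberton and Protter [3]. They proved that the computed price $U^{m,N}$ converges almost surely to the price $U^m$ given by exact projections, provided there are no *ties*: the limiting fitted continuation value must almost surely differ from the payoff. They also proved that $\sqrt N(U^{m,N}-U^m)$ is asymptotically Gaussian. For this they assumed that an $\varepsilon$-neighbourhood of the fitted exercise boundary has mass $O(\varepsilon)$, and that expected cash flows are $C^1$ functions of the coefficients.

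These hypotheses concern the output of the algorithm, so they cannot be read off from the model. Later work assumes conditions of the same kind [18], or uses the resulting central limit theorem [1]. Egloff and Min-Oo [8] approached the central limit theorem through empirical processes. The general estimates of Egloff [7] and Zanger [19] need no such condition. However, they bound the distance to the true value and contain an approximation error which does not vanish for fixed $m$, so they do not say whether, or how fast, $U^{m,N}$ settles down. Belomestny [2] obtains rates under a margin condition at the true exercise boundary, for consistent estimates of the continuation value.

Our question is whether the hypotheses of [3] are needed, in particular for the Black–Scholes put, and what replaces the conclusions when they fail. To our knowledge it has not been studied. The answer has three parts.

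First, the hypotheses can be dropped for almost every contract. Take any Markov chain, payoffs and basis with fourth moments and invertible Gram matrices, and add a constant $c_j$ to the payoff at date $j$. The central limit theorem then holds for Lebesgue almost every $(c_j)$. This includes models in which the hypotheses of [3] fail for every $(c_j)$.

Second, at the remaining contracts the exponent of the rate can decrease geometrically with the number $L$ of dates. For a polynomial basis and piecewise polynomial payoffs of degree at most $k$, under a density bound and without ties, the error is of order at most $N^{-1/(2k^{L-1})}$. This exponent is attained. For $k=2$ it is attained by a put on a stock without dividends, priced by in-the-money regression on $1,x,x^2$, which is the scheme of the introductory example in [12]. Our example has a small constant volatility, a positive deterministic interest rate, and early exercise dates in a fixed window.

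Third, there is a limit theorem for every one-asset Black–Scholes put with in-the-money polynomial regression. The computed price always converges in law. The limit can be random, as an example with negative rates shows. Without ties, $N^\lambda(U^{m,N}-U^m)$ has a nondegenerate limit for some rational $\lambda$.

The mechanism behind the slow rates is simple. If a fitted parabola is tangent to the payoff, an error $\varepsilon$ in its coefficients can open an exercise interval of length $\sqrt\varepsilon$. Since the fit is not exact, exercising there has a cost of order one per path. The regression at the preceding date is then displaced by $\sqrt\varepsilon$, and the effect repeats.

Several ideas come from statistics. We treat the normal equations as in Pakes and Pollard [14]. Ties are a known source of nonregularity for the test error of a classifier [11] and for Q-learning [10]. In Q-learning, as in the algorithm of [15], the regression target is Lipschitz in the coefficients and the rate $N^{-1/2}$ survives. Nonstandard rates caused by a degenerate density are classical for median regression [9], and tame geometry has been used for limit laws at singular parameters [6].

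Section 2 expresses the output of the algorithm as a deterministic function of a small random input. Section 3 deals with convergence, and Sect. 4 with its rate.

## 2 The algorithm and notation

### 2.1 Description of the algorithm

Let $L\ge2$, and let $(X_j)_{0\le j\le L}$ be a Markov chain with a deterministic initial state. The discounted payoff at date $j=1,\dots,L$ is $Z_j=f_j(X_j)$. We exclude exercise at date $0$, which only removes a final maximum with a constant.

Fix a basis $e=(e_1,\dots,e_m)$. For $1\le j\le L-1$, regression and exercise are restricted to a measurable set $D_j$. This is the whole state space in the main version of [3], and $\{f_j>0\}$ in [12]. Put $R_j=\mathbf 1_{D_j}(X_j)e(X_j)$ and $R_0=1$. The following assumption is in force throughout.

**A:** The $Z_j$ and $R_j$ have finite fourth moments, and the matrices $A_j=\mathbb E R_jR_j^\top$ are invertible.

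For $a=(a_0,\dots,a_{L-1})\in\mathbb R\times(\mathbb R^m)^{L-1}$, define exercise indicators and cash flows by $F_L(a)=Z_L$ and
$$S_j(a)=\mathbf 1_{\{X_j\in D_j,\ Z_j\ge a_j\cdot R_j\}},\qquad F_j(a)=S_j(a)Z_j+(1-S_j(a))F_{j+1}(a),\quad 1\le j\le L-1.$$
For $0\le j\le L-1$, let
$$T_j(a)=A_j^{-1}\mathbb E[R_jF_{j+1}(a)],\qquad g_j(a)=A_j^{-1}R_j\big(F_{j+1}(a)-a_j\cdot R_j\big).$$
The map $T=(T_j)$ is bounded, $T_j$ depends only on $a_{j+1},\dots,a_{L-1}$, and $\mathbb Eg(a)=T(a)-a$.

Exact projections give the unique solution $\alpha$ of $\alpha=T(\alpha)$. Let $\mathbb P_N$ denote the average over $N$ independent paths. The Monte Carlo procedure solves the normal equations $\mathbb P_Ng(\alpha^{(N)})=0$ backwards in $j$, taking the solution of least norm if there are several. The two prices are
$$U^m=\alpha_0,\qquad U^{m,N}=\alpha_0^{(N)}.$$
The absence of ties is the following hypothesis.

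**H₀:** $\mathbb P(X_j\in D_j,\ Z_j=\alpha_j\cdot R_j)=0$ for $1\le j\le L-1$.

By a *Black–Scholes put with degree* $k\ge1$ we mean the model
$$X_j=e^{W_{v_j}-v_j/2},\quad f_j(x)=\beta_j(\kappa_j-x)^+,\quad D_j=(0,\kappa_j),\quad e(x)=(1,x,\dots,x^k),$$
where $W$ is a Brownian motion, $0=v_0<v_1<\dots<v_L$, and $\beta_j,\kappa_j>0$. An affine change of the state at each date does not affect the algorithm, so this covers deterministic volatilities, interest rates and dividend yields. We write $\beta_j(\kappa_j-x)=\ell_j\cdot e(x)$. For a put, H₀ says that $\alpha_j\ne\ell_j$ for $1\le j\le L-1$.

### 2.2 The response map

For $z\in\mathbb R\times(\mathbb R^m)^{L-1}$, let $\Phi(z)$ be the unique solution $a$ of
$$a=T(a)+z,$$
which is obtained by backward recursion. Thus $\Phi(0)=\alpha$. Let $\mathbb G_N=\sqrt N(\mathbb P_N-\mathbb E)$, and let $\xi^{(N)}$ be the value of $\mathbb G_Ng(a)$ at $a=\alpha^{(N)}$. The normal equations give $\xi^{(N)}=\sqrt N(\alpha^{(N)}-T(\alpha^{(N)}))$, that is,
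$$\alpha^{(N)}=\Phi\big(\xi^{(N)}/\sqrt N\big).\tag{2.1}$$
We will also use the following identity, which follows by induction from the definition of $F$:
$$F_{j+1}(a)-F_{j+1}(\alpha)=\sum_{i=j+1}^{L-1}\Big[\prod_{l=j+1}^{i-1}(1-S_l(a))\Big]\big(S_i(a)-S_i(\alpha)\big)\big(Z_i-F_{i+1}(\alpha)\big).\tag{2.2}$$
Convergence in law is denoted by $\Rightarrow$, and $G$ is a standard normal variable. The constant $C$ may change from line to line.

**Lemma 2.1** *When $a$ ranges over a bounded set, the coordinates of $g(a)$ form a Donsker class. Moreover, $(\xi^{(N)})$ is tight and $\xi^{(N)}/\sqrt N\to0$ almost surely.*

*Proof* Let $V$ be the vector of all the $Z_j$, $R_j$ and $\mathbf 1_{D_j}(X_j)$. A coordinate of $g(a)$ is a linear combination, with bounded coefficients, of a fixed number of terms. Each term is a fixed square integrable variable times the indicator of a Boolean combination of boundedly many half-spaces in $V$. These sets form a Vapnik–Chervonenkis class with a Borel Euclidean parametrization. The class is therefore Donsker and Glivenko–Cantelli [16, Sects. 2.4–2.6 and 2.10].

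Next, for large $N$,
$$|\alpha_j^{(N)}|\le\|(\mathbb P_NR_jR_j^\top)^{-1}\|\ \mathbb P_N\big(|R_j|\max_i|Z_i|\big).$$
So $\alpha^{(N)}$ almost surely stays in a fixed ball from some $N$ on, and the assertions on $\xi^{(N)}$ follow. □

## 3 Convergence

We begin with the case without ties. The almost sure convergence below is due to [3].

**Proposition 3.1** *Under H₀, $\alpha^{(N)}\to\alpha$ almost surely and $\xi^{(N)}\Rightarrow\xi$, where $\xi$ is centered Gaussian with covariance $\Sigma=\mathbb E\,g(\alpha)g(\alpha)^\top$.*

*Proof* By H₀ and dominated convergence, $a\mapsto g(a)\in L^2$ is continuous at $\alpha$. Hence $T$ is continuous at $\alpha$, and $\Phi$ is continuous at $0$. The first assertion follows from (2.1) and Lemma 2.1. Asymptotic equicontinuity of $\mathbb G_N$ then gives $\xi^{(N)}-\mathbb G_Ng(\alpha)\to0$ in probability. □

For puts, H₀ can be removed at the price of a weaker conclusion.

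**Theorem 3.1** *(a) For every Black–Scholes put with any degree $k\ge1$, $U^{m,N}$ converges in law.*

*(b) There is such a put, with $L=2$, $k=1$, constant volatility, and constant negative interest rate and dividend yield, for which the limit is not constant. For this put, $U^{m,N}$ does not converge in probability.*

The proof uses three lemmas and some facts about o-minimal structures on the real field [4, 5]. Definable functions are closed under composition. A bounded definable function of one variable has one-sided limits. The discontinuities of a definable function on an open subset of $\mathbb R^n$ form a set of dimension less than $n$, and such sets are Lebesgue null. The frontier $\bar B\setminus B$ of a nonempty definable set has smaller dimension than $B$.

We also use Wilkie's theorem [17] that the Pfaffian functions defined on the whole spaces $\mathbb R^n$ generate an o-minimal structure. A function is Pfaffian if it is a polynomial in $x$ and in smooth functions $u_1,\dots,u_r$, where each partial derivative of $u_i$ is a polynomial in $x,u_1,\dots,u_i$.

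**Lemma 3.1** *For a Black–Scholes put, there is a finite semialgebraic partition of the parameter space on each piece of which the coordinates of $T$ are linear combinations of functions $H(b(a))$ of the following form. The function $H$ is real analytic on $(0,\infty)^I$ for some $I\subset\{1,\dots,L\}$, and each $b_l(a)\in(0,\kappa_l]$ is semialgebraic. Moreover, $T$ and $\Phi$ are definable in an o-minimal structure.*

*Proof* The exercise set $\{x\in D_l:(a_l-\ell_l)\cdot e(x)\le0\}$ is a union of boundedly many intervals whose endpoints are semialgebraic in $a_l$. Up to a finite set, its indicator is a signed sum of functions $\mathbf 1_{\{x<b_l\}}$. Expanding $F_{j+1}$ gives the stated form, with
$$H(b)=\mathbb E\Big[M(X)\prod_{l\in I}\mathbf 1_{\{X_l<b_l\}}\Big]$$
for a monomial $M$. By a Gaussian change of measure, $H$ is a constant times the distribution function of a nondegenerate Gaussian vector, evaluated at $(\log b_l)_{l\in I}$.

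A partial derivative of such a distribution function is a one-dimensional Gaussian density times a Gaussian distribution function of lower dimension at an affine argument. By induction on the dimension, these functions are analytic and Pfaffian. The exponential is Pfaffian too, so the logarithm is definable. □

**Lemma 3.2** *Let $u:(0,1)\times\mathbb R^n\to\mathbb R$ be bounded and definable in an o-minimal structure, and let $u_0(z)=\lim_{t\downarrow0}u(t,z)$. For almost every $z$, we have $u(t,z')\to u_0(z)$ as $t\downarrow0$ and $z'\to z$.*

*Proof* The discontinuity set of $u$ has dimension at most $n$, so its frontier has dimension less than $n$. For almost every $z$, the function $u$ is therefore continuous on $(0,r)\times B(z,r)$ for some $r>0$. Its cluster values at $(0,z)$ then form an interval.

The frontier of the graph of $u$ has dimension at most $n$, and it contains $(0,z,y)$ for every cluster value $y$. Thus the $z$ with infinitely many cluster values form a set of dimension less than $n$. For almost every $z$, the interval is a single point. □

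**Lemma 3.3** *For a Black–Scholes put, let $B_j=\{X_i\ge\kappa_i\text{ for }j<i<L\}$, $0\le j\le L-1$. For every $a$, the variables $g_i(a)$, $i>j$, vanish on $B_j$, and $\mathbb E[\mathbf 1_{B_j}g_j(a)g_j(a)^\top]$ is invertible. Consequently, $\Sigma$ is invertible.*

*Proof* On $B_j$ we have $R_i=0$ for $j<i<L$, and $g_j(a)=A_j^{-1}R_j(Z_L-a_j\cdot R_j)$. The conditional variance of $Z_L$ given $X_1,\dots,X_{L-1}$ is positive, and so is $\mathbb P(B_j\mid X_j)$. This proves the first assertion. If $\sum_j u_j\cdot g_j(\alpha)=0$ almost surely with $u\ne0$, restricting to $B_j$ for the smallest $j$ with $u_j\neq0$ gives a contradiction. □

*Proof of Theorem 3.1* (a) Let $\theta_i(a)=(a_i-\ell_i)/|a_i-\ell_i|$, with $\theta_i=0$ if $a_i=\ell_i$. The variable $g_j(a)$ depends on $a$ only through $w=(a_j,\theta_{j+1},\dots,\theta_{L-1})$. We denote it by $g_j[w]$. It is $L^2$-continuous at every $w$ whose components $\theta_i$ are nonzero.

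Write $z_{>j}=(z_{j+1},\dots,z_{L-1})$ and define
$$w_j(t,z_{>j})=(T_j,\theta_{j+1},\dots,\theta_{L-1})(\Phi(tz)).$$
This function is bounded and definable. Let $w_j(z_{>j})$ be its limit as $t\downarrow0$. The component $\theta_i$ of the limit vanishes only if $T_i(\Phi(tz))+tz_i=\ell_i$ for all small $t$. Given $z_{>i}$, this happens for at most one $z_i$. Hence, for almost every $z_{>j}$, the convergence holds in the sense of Lemma 3.2 and $w_j(z_{>j})$ is a continuity point of $g_j[\cdot]$. At such points $\mathbb Eg_j[w_j(z_{>j})]=0$, because $\mathbb Eg_j[w_j(t,z_{>j})]=0$ for all $t$.

By Lemma 2.1, $\mathbb G_N$ converges in law to a process with $L^2$-continuous paths. It can be written $\mathbb Gg=\mathbb Wg-\mathbb W(1)\mathbb Eg$, where $\mathbb W$ is a Gaussian white noise whose intensity is the law of the chain. We prove by backward induction on $j$ that
$$(\mathbb G_N,\xi^{(N)}_{>j})\Rightarrow(\mathbb G,\xi_{>j}),\qquad\text{where }\ \xi_i=\mathbb Wg_i[w_i(\xi_{>i})],$$
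and that $\xi_{>j}$ has a density. For $j=L-1$ this is Lemma 2.1.

Assume it for $j$. By (2.1), the parameter $w$ of $g_j(\alpha^{(N)})$ equals $w_j(N^{-1/2},\xi^{(N)}_{>j})$, up to the negligible term $\xi_j^{(N)}/\sqrt N$ in its first component. Since $\xi_{>j}$ has a density, the extended continuous mapping theorem [16, Theorem 1.11.1] shows that this parameter converges in law to $w_j(\xi_{>j})$, jointly with $(\mathbb G_N,\xi^{(N)}_{>j})$. Therefore $\xi_j^{(N)}\Rightarrow\xi_j$, again jointly.

By Lemma 3.3, $\xi_{>j}$ is a function of the restriction of $\mathbb W$ to $B_j^c$. Given this restriction, $\xi_j$ is Gaussian with an invertible covariance. Thus $(\xi_j,\xi_{>j})$ has a density, and the induction is complete. At $j=0$, the first component of the parameter is $U^{m,N}$, which therefore converges in law.

(b) Take $\beta_2=1$, and any $\kappa_2>0$ and $0<v_1<v_2$. The function $Q(x)=\mathbb E[Z_2\mid X_1=x]$ is strictly convex, with $-1<Q'<0$ and $Q(0+)=\kappa_2$. The regression line of $Q(X_1)$ on $\{X_1<b\}$ has a slope $-\beta(b)\in(-1,0)$, and its value at $b$ is
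$$\mathbb E[Q(X_1)\mid X_1<b]-\beta(b)\big(b-\mathbb E[X_1\mid X_1<b]\big).$$
This continuous function of $b$ tends to $\kappa_2$ at $0$. It tends to $-\infty$ at infinity, since $\beta(b)$ has a positive limit. Let $\kappa_1$ be a zero, and put $\beta_1=\beta(\kappa_1)$. Then $\alpha_1=\ell_1$, and (2.1) gives
$$U^{m,N}\Rightarrow\mathbb EZ_2+\int_{\{x<\kappa_1,\ \xi_1\cdot e(x)\le0\}}(f_1-Q)(x)\,\mathbb P(X_1\in dx),$$
where $\xi_1$ is a nondegenerate Gaussian vector. The integral is continuous in $\xi_1\ne0$. It is not constant, because $f_1-Q$ does not vanish identically on $(0,\kappa_1)$. A limit in probability would be invariant under finite permutations of the paths, hence constant by the Hewitt–Savage law.

Finally, given dates $t_j=v_j/\sigma^2$, the equations $\beta_j=x_0e^{-qt_j}$ and $\beta_j\kappa_j=Ke^{-rt_j}$ determine a spot $x_0$, a strike $K$, and constants $q$ and $r$. We have $q<0$ since $\beta_1<1$. The strictly convex function $Q-f_1$ is orthogonal to affine functions on $D_1$. It therefore changes sign twice and is positive at $0$. Thus $\kappa_2>\beta_1\kappa_1$ and $r<0$. □

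## 4 Rate of convergence

### 4.1 A central limit theorem for almost every payoff

If H₀ holds and $T$ is differentiable at the single point $\alpha$, the chain rule shows that $\Phi$ is differentiable at $0$. Then (2.1) and Proposition 3.1 give
$$\sqrt N(\alpha^{(N)}-\alpha)\Rightarrow(\mathrm{Id}-DT(\alpha))^{-1}\xi.\tag{4.1}$$
The inverse exists because $DT(\alpha)$ is strictly block triangular. This step is standard. The next theorem says that its two hypotheses almost always hold.

**Theorem 4.1** *Assume only A. For $c\in\mathbb R^{L-1}$, replace $Z_j$ by $Z_j+c_j$ for $1\le j\le L-1$, keeping the sets $D_j$ fixed. For Lebesgue almost every $c$, H₀ holds and $T$ is differentiable at $\alpha$. In particular, $\sqrt N(U^{m,N}-U^m)$ converges in law to a centered Gaussian variable.*

There is only one free parameter per date, whereas differentiability is required in all $m$ directions and jointly in the dates. We obtain it from the following lemma, in which $\langle v\rangle=1+|v|$.

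**Lemma 4.1** *Let $Y$ be a real random variable and $V$ a random vector with $\mathbb E|V|^4<\infty$. For almost every $c\in\mathbb R$ there is a finite measure $\nu_c$, with a finite third moment and carried by the support of $V$, that has the following property. Let $\varepsilon_n>0$ tend to $0$, and let $\varphi_n,\varphi$ be Borel functions such that*
$$|\varphi_n(y,v)|\le C\langle v\rangle^2\mathbf 1_{\{|y|\le C\langle v\rangle\}}.$$
*Suppose that, for $dy\otimes\nu_c$-almost every $(y,v)$, we have $\varphi_n(y_n,v_n)\to\varphi(y,v)$ whenever $(y_n,v_n)\to(y,v)$. Then*
$$\frac1{\varepsilon_n}\mathbb E\,\varphi_n\Big(\frac{Y+c}{\varepsilon_n},V\Big)\to\iint\varphi(y,v)\,dy\,\nu_c(dv).$$

*Proof* Let $p$ be the density of the absolutely continuous part of the law of $-Y$, and set $\nu_c=p(c)\,\mathbb P(V\in\cdot\mid -Y=c)$. Its third moment is integrable in $c$, hence almost everywhere finite.

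By Lebesgue's differentiation theorem, for almost every $c$ and every rational box $B$, the function $x\mapsto\mathbb P(-Y\le x,V\in B)$ has derivative $\nu_c(B)$ at $c$. It follows that $\varepsilon^{-1}$ times the law of $((Y+c)/\varepsilon,V)$ converges vaguely to $dy\otimes\nu_c$. By the extended continuous mapping theorem, the conclusion holds when $\varphi_n$ and $\varphi$ are multiplied by a continuous function of $v$ with compact support.

It remains to control large values of $V$. Let $\mu_l=\mathbb P(-Y\in\cdot,\ 2^l\le\langle V\rangle<2^{l+1})$, and let $\mu_l^*$ be its Hardy–Littlewood maximal function. Uniformly in $n$, this range of $V$ contributes at most $C8^l\mu_l^*(c)$. The mass of $\mu_l$ is at most $C16^{-l}$, so the maximal inequality gives
$$\mathrm{Leb}\{c:8^l\mu_l^*(c)>2^{-l/2}\}\le C2^{-l/2}.$$
By the Borel–Cantelli lemma, for almost every $c$ we have $8^l\mu_l^*(c)\le2^{-l/2}$ for all large $l$. The cutoff can therefore be removed. □

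*Proof of Theorem 4.1* Let $V$ be the vector of the unshifted $Z_j$, the $R_j$ and the $\mathbf 1_{D_j}(X_j)$. Observe that $\alpha_i$ and $F_{i+1}(\alpha)$ depend only on $c_{i+1},\dots,c_{L-1}$.

We choose $c_{L-1},\dots,c_1$ in this order. At stage $i$, put $Y_i=Z_i-\alpha_i\cdot R_i$ and $V_i=(V,F_{i+1}(\alpha))$, and impose two conditions on $c_i$:

1. Lemma 4.1 applies to $(Y_i,V_i)$ at $c_i$. Call the resulting measure $\nu^i$.
2. The hyperplane $\{Z_i+c_i=\alpha_i\cdot R_i\}$ is null for the law of $V$ and for $\nu^{i+1},\dots,\nu^{L-1}$.

The first condition excludes a null set. The second excludes a countable set, since these hyperplanes are disjoint for different values of $c_i$. It also gives H₀.

Let $\varepsilon_n>0$ tend to $0$, let $h^n\to h$ be unit vectors, and put $a^n=\alpha+\varepsilon_nh^n$. By (2.2), $A_j(T_j(a^n)-T_j(\alpha))$ is the sum over $i>j$ of $\mathbb E\varphi_n^i((Y_i+c_i)/\varepsilon_n,V_i)$, where
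$$\varphi^i_n(y,V_i)=\Psi_{ji}(a^n)\big(\mathbf 1_{\{y\ge h_i^n\cdot R_i\}}-\mathbf 1_{\{y\ge0\}}\big),$$
$$\Psi_{ji}(a)=R_j\mathbf 1_{D_i}(X_i)\big(Z_i+c_i-F_{i+1}(\alpha)\big)\prod_{j<l<i}(1-S_l(a)).$$
We regard these as functions of the coordinates of $V_i$, reading "$X_l\in D_l$" as "the corresponding coordinate exceeds $1/2$". They satisfy the bound of Lemma 4.1. On the support of $V_i$, the convergence required there can fail only where $y=0$, where $y=h_i\cdot R_i$, or on the hyperplanes of the dates $l<i$. By condition 2, these sets are $dy\otimes\nu^i$-null. Integrating in $y$, we obtain
$$\frac{T_j(a^n)-T_j(\alpha)}{\varepsilon_n}\to-A_j^{-1}\sum_{i>j}\int\Psi_{ji}(\alpha)\,(h_i\cdot R_i)\,d\nu^i.$$
The limit is linear in $h$. By compactness of the unit sphere, $T$ is differentiable at $\alpha$.

Finally, $T$ is Borel in $(c,a)$ and $\alpha$ is Borel in $c$. Suprema of Borel functions over balls are Lebesgue measurable, so the set of $c$ satisfying the conclusion is Lebesgue measurable. By Fubini's theorem, its complement is null. □

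*Remark 4.1* Theorem 4.1 cannot be proved by checking the hypotheses of [3]. Take $L=2$, $e=1$, $D_1$ the whole space, and a payoff $Z_1$ with an atom at every rational number. Hypothesis $H_1^*$ of [3] then fails for every $c_1$.

*Remark 4.2* The difficulty of estimating the limiting variance is noted in [3, Remark 4.1] and in [1]. For almost every $c$, the numerical derivative of [14] does this from one set of paths. If $\varepsilon_N\to0$ and $\sqrt N\varepsilon_N\ge1$, equicontinuity and (4.1) give
$$-\varepsilon_N^{-1}\mathbb P_Ng(\alpha^{(N)}+\varepsilon_Nh)\to(\mathrm{Id}-DT(\alpha))h$$
in probability. The matrix $\Sigma$ is estimated by the empirical covariance of $g(\alpha^{(N)})$.

### 4.2 Tightness for polynomial bases

We now consider a given payoff, under the following assumption, where $k\ge1$.

**Pₖ:** The chain takes values in $\mathbb R^d$, and the basis consists of polynomials of degree at most $k$. Each $f_j$ is a polynomial of degree at most $k$ on each piece of a finite Borel partition. For all $M\ge0$ and $1\le i\le L-1$, the measure $B\mapsto\mathbb E[(1+\max_l|X_l|)^M\mathbf 1_B(X_i)]$ has a bounded density.

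The last condition holds for Brownian motion and for nondegenerate multi-asset Black–Scholes models. To see this, bound the weight by a sum of exponentials of the underlying Gaussian variables and change measure. Puts, basket options and max-calls are thus covered.

**Theorem 4.2** *(a) Under Pₖ and H₀, the sequence $N^{1/(2k^{L-1})}(U^{m,N}-U^m)$ is tight.*

*(b) For all $k\ge2$ and $L\ge2$, there is a one-dimensional Brownian model satisfying Pₖ and H₀ in which, for some $C>0$,*
$$N^{1/(2k^{L-1})}(U^{m,N}-U^m)\Rightarrow-C\,(G^+)^{1/k^{L-1}}.\tag{4.2}$$

*Proof of (a)* If $p$ is a nonzero polynomial of degree at most $k$, then
$$\mathrm{Leb}\{|x|\le r:|p(x)|\le u\}\le C_p\,r^du^{1/k},\qquad r\ge1,\ u>0.$$
This is clear if $p$ is constant or $u\ge1$. Otherwise, choose a direction in which the leading form of $p$ does not vanish. Factoring $p$ on each line with this direction shows that the set has length at most $Cu^{1/\deg p}$ on that line.

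By H₀, on each piece of $D_i$ of positive probability, $f_i-\alpha_i\cdot e$ is a nonzero polynomial $p$. There, $S_i(a)\ne S_i(\alpha)$ implies $|p(X_i)|\le C|a_i-\alpha_i|\langle X_i\rangle^k$. Split according to $2^l\le\langle X_i\rangle<2^{l+1}$ and use Pₖ. For $M>d+1$ we get
$$\mathbb E\big[(1+\max_n|X_n|)^{2k}|S_i(a)-S_i(\alpha)|\big]\le C\sum_{l\ge0}2^{l(d+1-M)}|a_i-\alpha_i|^{1/k}\le C|a_i-\alpha_i|^{1/k}.\tag{4.3}$$
By (2.2), $|T_j(a)-T_j(\alpha)|\le C\sum_{i>j}|a_i-\alpha_i|^{1/k}$. Backward induction gives
$$|\Phi_j(z)-\alpha_j|\le C|z|^{1/k^{L-1-j}},\qquad|z|\le1.\tag{4.4}$$
We conclude by (2.1) and Lemma 2.1. □

Part (b) rests on the following lemma, which will also serve for puts.

**Lemma 4.2** *Assume Pₖ with $k\ge2$ and $e=(1,x,\dots,x^k)$. Let $X$ be a Brownian motion, or an affine image of a geometric Brownian motion, sampled at increasing dates, and let $Z_L$ be nonconstant. Put $Q_j(x)=\mathbb E[Z_L\mid X_j=x]$. For $1\le j\le L-1$, suppose that $D_j$ is an open interval on which the density $\psi_j$ of $X_j$ is positive. Suppose also that there are $y_j\in D_j$ and $\gamma_j>0$ such that:*

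*(i) $\alpha_j\cdot e(x)-f_j(x)=\gamma_j|x-y_j|^k$ on $D_j$;*

*(ii) $Q_j(y_j)>f_j(y_j)$;*

*(iii) $\Gamma_j:=e(y_{j-1})^\top A_{j-1}^{-1}\mathbb E[R_{j-1}\mid X_j=y_j]>0$ if $j\ge2$.*

*Then H₀ and (4.2) hold.*

*Proof* By (i), H₀ holds, and almost surely $S_j(\alpha)=0$ and $F_j(\alpha)=Z_L$. Write $h_j=a_j-\alpha_j$. The exercise set at date $j$ is
$$I_j=\{x\in D_j:\gamma_j|x-y_j|^k\le-h_j\cdot e(x)\}.$$
Since $|e(x)|\le C(1+|x-y_j|^k)$, for small $h_j$ this set lies within distance $C|h_j|^{1/k}$ of $y_j$. On that neighbourhood, $h_j\cdot e(x)=h_j\cdot e(y_j)+o(|h_j|)$. Hence
$$\mathrm{Leb}(I_j)=2\big((-h_j\cdot e(y_j))^+/\gamma_j\big)^{1/k}+o(|h_j|^{1/k}).$$
By (2.2), (4.3) and the Markov property,
$$T_{j-1}(a)-\alpha_{j-1}=-A_{j-1}^{-1}\int_{I_j}\mathbb E[R_{j-1}\mid X_j=x]\,(Q_j-f_j)(x)\,\psi_j(x)\,dx+O\Big(\sum_{i>j}|h_i|^{1/k}\Big),$$
and the integrand is continuous at $y_j$.

Put $\varepsilon_j=t^{1/k^{L-1-j}}$, so that $\varepsilon_{j-1}=\varepsilon_j^{1/k}$ and $\varepsilon_j=o(\varepsilon_{j-1})$ as $t\downarrow0$. By backward induction, $(\Phi_j(tz')-\alpha_j)/\varepsilon_j$ has a limit $\bar h_j(z)$ as $t\downarrow0$ and $z'\to z$. Set $u_j=-\bar h_j\cdot e(y_j)$ for $j\ge1$, $u_0=-\bar h_0$ and $\Gamma_1=1$. Then $u_{L-1}=-z_{L-1}\cdot e(y_{L-1})$, and
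$$u_{j-1}=2\gamma_j^{-1/k}\,\Gamma_j\,(Q_j-f_j)(y_j)\,\psi_j(y_j)\,(u_j^+)^{1/k}.$$
All the constants are positive, so $u_0=C(u_{L-1}^+)^{1/k^{L-1}}$ with $C>0$. The Gaussian variable $\xi_{L-1}\cdot e(y_{L-1})$ is nondegenerate, because $Z_L$ has positive conditional variance given $X_{L-1}$. The result follows from (2.1) and Proposition 3.1. □

*Proof of Theorem 4.2(b)* Take $X_j=W_{t_j}$ with $t_L=1$, $D_j=\mathbb R$ and $f_L(x)=x^+$. Let $Q^t(x)=\mathbb E(x+W_{1-t})^+$. Let $q^t$ be its projection on the polynomials of degree at most $k$, with respect to the law of $W_t$.

The function $Q^{1/2}-q^{1/2}$ is nonzero and has mean zero, so it is positive at some point $y$. Choose $t_1<\dots<t_{L-1}$ close to $1/2$, and set $f_j(x)=q^{t_j}(x)-|x-y|^k$. Backward induction gives $\alpha_j\cdot e=q^{t_j}$, hence (i). Condition (ii) holds by continuity.

As the dates tend to $1/2$, the law of $X_{j-1}$ given $X_j=y$ tends to the point mass at $y$, with all its moments. So $\Gamma_j\to e(y)^\top A^{-1}e(y)>0$, where $A$ is the Gram matrix at time $1/2$. This gives (iii). □

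### 4.3 A limit theorem for every put without ties

**Theorem 4.3** *Consider a Black–Scholes put with degree $k\ge1$ which satisfies H₀. There are a rational number $\lambda\in[1/(2k^{L-1}),1/2]$ and a Borel function $h$, positively homogeneous of degree $2\lambda$, such that*
$$N^\lambda(U^{m,N}-U^m)\Rightarrow h(\xi),$$
*and $h(\xi)$ is not constant.*

We use the o-minimal structure $\mathbb R_{\rm an}$ generated by the restrictions of analytic functions to compact boxes. Two of its properties are needed. First, a continuous definable function on a compact set is Hölder continuous [5]. Second, for a definable $u(t,z)$ there is a finite set of rationals with the following property [5, 13]. For every $z$, either $u(t,z)=0$ for all small $t>0$, or $u(t,z)\sim c\,t^\gamma$ as $t\downarrow0$, with $c\ne0$ and $\gamma$ in that set.

*Proof* We first remove the contribution of small stock prices. Choose $0<\delta<\min_j\kappa_j$ such that none of the polynomials $p_j=(\alpha_j-\ell_j)\cdot e$ vanishes on $(0,\delta]$. Then $|p_j(x)|\ge x^k/C$ on this interval. Define $\tilde T$ like $T$, but with $S_j(a)$ replaced by $S_j(\alpha)$ on $\{X_j<\delta\}$. Let $\tilde\Phi$ be its response map.

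The replacement has an effect only where $X_j\le C|a-\alpha|^{1/k}$. Since $X_j$ is lognormal, $T(a)-\tilde T(a)=O(|a-\alpha|^M)$ for every $M$.

The map $\tilde T$ has the form described in Lemma 3.1, with all $b_l\in[\delta,\kappa_l]$. Thus $\tilde T$ and $\tilde\Phi$ are definable in $\mathbb R_{\rm an}$. Near $\alpha$ we have $a_j\ne\ell_j$, so $\tilde T$ is continuous there, hence Hölder continuous on a small ball. Now write
$$\Phi_j-\tilde\Phi_j=(T_j-\tilde T_j)(\Phi)+\tilde T_j(\Phi)-\tilde T_j(\tilde\Phi).$$
By (4.4) and backward induction, $\Phi(z)-\tilde\Phi(z)=O(|z|^M)$ for every $M$. It therefore suffices to study $u(z)=\tilde\Phi_0(z)-\alpha_0$.

Let $\gamma(z)$ be the exponent of $t\mapsto u(tz)$ at $0$, with $\gamma(z)=\infty$ if this function vanishes for small $t>0$. It takes finitely many values, on definable sets. Let $\gamma$ be the smallest value taken on a set of positive measure. The function $u(z)-z_0$ does not depend on $z_0$. On each line parallel to the $z_0$-axis, there is thus at most one point with $\gamma(z)>1$. Hence $\gamma\le1$, and $\gamma$ is rational.

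The limit $h(z)=\lim_{t\downarrow0}t^{-\gamma}u(tz)$ is finite outside a null cone, on which we set $h=0$. It is homogeneous of degree $\gamma$ and nonzero on a set of positive measure. Apply Lemma 3.2 to $t^{-\gamma}u(tz)$ composed with $s\mapsto s/(1+|s|)$. For almost every $z$, we find $t^{-\gamma}u(tz')\to h(z)$ as $t\downarrow0$ and $z'\to z$.

By Lemma 3.3, $\xi$ has a positive density. Proposition 3.1 and (2.1) now give the convergence with $\lambda=\gamma/2$, and $h(\xi)$ is not almost surely zero. Theorem 4.2(a) forces $\lambda\ge1/(2k^{L-1})$. Finally, a homogeneous function of positive degree cannot be almost everywhere equal to a nonzero constant. □

*Remark 4.3* Suppose that each $p_j$ has only simple zeros in $(0,\kappa_j)$ and that $p_j(\kappa_j)\ne0$. Then $\tilde T$ is analytic near $\alpha$, so $T$ is differentiable at $\alpha$ and (4.1) holds. The next result shows that the other end of the range of $\lambda$ also occurs.

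### 4.4 A put with the slowest rate

**Theorem 4.4** *Consider a stock without dividends, with spot $1$ and a sufficiently small constant volatility $\sigma>0$. There are a smooth positive interest rate $r$ on $[0,1]$ and an open interval $\mathcal I\subset(0,1)$ with the following property. Let $L\ge2$, and take any dates $t_1<\dots<t_{L-1}$ in $\mathcal I$ and $t_L=1$. Price the put with strike $\exp\int_0^1r$ by in-the-money regression on $1,x,x^2$. Then H₀ holds and, for some $C>0$,*
$$N^{1/2^L}(U^{m,N}-U^m)\Rightarrow-C\,(G^+)^{1/2^{L-1}}.$$
*For $L=2$ and a given $t_1\in\mathcal I$, the rate $r$ may be taken constant.*

*Proof* We use the state variable
$$Y_t=\big(e^{\sigma W_t-\sigma^2t/2}-1\big)/\sigma,$$
with $Y=W$ for $\sigma=0$. Write $\exp\int_t^1r=1+\sigma b(t)$. The discounted payoff is $\sigma(b(t)-Y_t)^+$, and we drop the factor $\sigma$. Positive rates correspond to functions $b$ with $b'<0$ and $b(1)=0$.

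Let $\chi_t(y)=\mathbb E[Y_1^+\mid Y_t=y]$. Let $q_{t,b}$ be its projection on the quadratic polynomials, with respect to the law of $Y_t$ given $Y_t<b$. By put–call parity, on $\{y<b\}$ the European value exceeds the payoff by $\chi_t-b$, and the fitted European value exceeds it by $q_{t,b}-b$.

The coefficients of $q_{t,b}$ are smooth in $(\sigma,t,b)$ near $\{0\}\times(0,1)\times\{0\}$. Indeed, they are computed from Gaussian integrals of smooth functions over the sets $\{W_t<\sigma t/2+\sigma^{-1}\log(1+\sigma b)\}$ and their intersections with $\{W_1>\sigma/2\}$.

When $q_{t,b}$ is strictly convex, let $\mu(\sigma,t,b)$ be its minimum. We look for a function $b(t)$ on a short interval such that, with $y(t)$ the minimizer of $q_{t,b(t)}$,
$$\mu(\sigma,t,b(t))=b(t),\qquad y(t)<0<b(t)<\chi_t(y(t)),\qquad b'(t)<0.\tag{4.5}$$

*Step 1: the case $\sigma=b=0$.* Put $\rho=\sqrt t$, $u=-y/\rho$ and $s=\sqrt{2/\pi}$. Given $W_t<0$, the variable $u=-W_t/\rho$ is half-normal, with moments $1,s,1,2s,3$ of orders $0$ to $4$. The bivariate normal orthant formulas give
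$$\big(\mathbb E[u^iW_1^+\mid u>0]\big)_{i=0,1,2}=\frac s2\big(1-\rho,\ sJ,\ (1-\rho)^2\big),\qquad J=\sqrt{1-\rho^2}-\rho\arccos\rho.$$
Write $q_{t,0}=\frac s2(p_0-p_1u/s+p_2u^2)$. The normal equations are
$$p_0-p_1+p_2=1-\rho,\qquad p_0-\tfrac\pi2p_1+2p_2=J,\qquad p_0-2p_1+3p_2=(1-\rho)^2.$$
Their solution is
$$p_1=\frac{(1-\rho)(2-\rho)-2J}{\pi-3},\qquad p_2=\frac{p_1-\rho(1-\rho)}2,\qquad p_0=1-\rho+p_1-p_2.$$
The vertex is at $u^*=p_1/(2sp_2)$, and the value there is $\frac s2\big(p_0-\pi p_1^2/(8p_2)\big)$. From $\arccos\frac35=0.9272952\ldots$ and $\arccos\frac23=0.8410686\ldots$ we obtain the following rounded values.

| $\rho$ | $p_0$ | $p_1$ | $p_2$ | $p_0-\pi p_1^2/(8p_2)$ |
|---|---|---|---|---|
| $3/5$ | $0.7769$ | $0.5138$ | $0.1369$ | $0.020$ |
| $2/3$ | $0.7098$ | $0.5308$ | $0.1543$ | $-0.007$ |

The function $(\pi-3)\,dp_1/d\rho=2\rho-3+2\arccos\rho$ is decreasing, and it is positive at $2/3$. So $p_1$ and $p_2$ increase on $[3/5,2/3]$. On this interval, therefore,
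$$0.513\le p_1\le0.531,\quad0.136\le p_2\le0.155,\quad2\le u^*\le2.5,\quad\big|\sqrt{1-\rho^2}-p_0\big|\le0.11.$$
In particular, $q_{t,0}$ is strictly convex with a negative minimizer. Its minimum $\mu(0,t,0)$ is positive at $t=9/25$ and has a first zero $t^*$ in $(9/25,4/9)$.

Now differentiate the normal equations in $b$ at $b=0$. The conditional density of $W_t$ at $0$ is $s/\rho$, and $(\chi_t-q_{t,0})(0)=\frac s2(\sqrt{1-\rho^2}-p_0)$. Hence
$$\partial_bq_{t,b}\big|_{b=0}=\frac{\sqrt{1-\rho^2}-p_0}{\pi\rho}\,\Pi(u),\qquad\Pi(u)=\frac{(4-\pi)u^2-\sqrt{2\pi}\,u+3\pi-8}{2(\pi-3)}.$$
Here $\Pi$ is the quadratic whose half-normal scalar products with $1,u,u^2$ are $1,0,0$. We have $|\Pi|\le2$ on $[2,2.5]$. Evaluating at the vertex gives
$$|\partial_b\mu(0,t,0)|\le\frac{0.22}{0.6\pi}<1,\qquad9/25\le t\le4/9.$$

*Step 2: the interest rate.* Near $(t^*,0)$, the function $\mu(0,t,b)-b$ has a negative derivative in $b$. By the implicit function theorem it has a smooth zero $b(t)$ with $b(t^*)=0$. Moreover, $b(t)>0$ for $t<t^*$, because $\mu(0,t,0)>0$ there. By the mean value theorem, there are points $\bar t<t^*$, arbitrarily close to $t^*$, with $b'(\bar t)<0$. Since $y(t^*)<0<\chi_{t^*}(y(t^*))$, we can choose $\bar t$ so that (4.5) holds for $\sigma=0$ and $t=\bar t$.

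Apply the implicit function theorem again, now in $(\sigma,t)$. For small $\sigma>0$, it gives a solution of (4.5) on a neighbourhood of $\bar t$. The minimizer also satisfies $y(t)>-1/\sigma$, so it lies in the state space. Fix such a $\sigma$. Extend $b$ from a smaller neighbourhood of $\bar t$ to a smooth function on $[0,1]$ with $b'<0$ and $b(1)=0$. This defines $r=-\sigma b'/(1+\sigma b)>0$.

*Step 3: conclusion.* Take the dates $t_1,\dots,t_{L-1}$ in a small interval $\mathcal I$ around $\bar t$, and put $y_j=y(t_j)$. Suppose that the limiting rule almost surely does not exercise at the dates $j+1,\dots,L-1$. Then, on $D_j$,
$$\alpha_j\cdot e-f_j=q_{t_j,b(t_j)}-b(t_j)=\gamma_j(y-y_j)^2,\qquad\gamma_j>0,$$
so it almost surely does not exercise at date $j$ either. By backward induction, condition (i) of Lemma 4.2 holds. Condition (ii) is part of (4.5).

As $t'<t$ both tend to $\bar t$, the law of $Y_{t'}$ given $Y_t=y(t)$ tends to the point mass at $y(\bar t)$, which is strictly in the money. The quantity in (iii) therefore tends to $e(y(\bar t))^\top A^{-1}e(y(\bar t))>0$, where $A$ is the in-the-money Gram matrix at time $\bar t$. If $\mathcal I$ is short enough, (iii) holds for every pair of dates in $\mathcal I$, whatever $L$ is. Lemma 4.2 with $k=2$ gives the result.

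For $L=2$, the discounted payoffs depend on $r$ only through $\int_{t_1}^1r$, which can be matched by a positive constant rate. □

*Remark 4.4* In Theorem 4.4, an interval centered at $U^{m,N}$ with width $O_{\mathbb P}(N^{-1/2})$ covers $U^m$ with asymptotic probability at most $1/2$. The slow rate is not caused by pricing on the regression paths. The exact value of the computed rule is $T_0(\alpha^{(N)})=U^{m,N}-\xi_0^{(N)}/\sqrt N$, and it has the same limit law.

*Remark 4.5* The example is exceptional. Its limiting rule never exercises early, and by Theorem 4.1 almost every shift of its payoffs restores the central limit theorem. The constant $C$ depends on the regression residuals at the points of tangency. We make no claim about its size in calibrated models.
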